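# Convexity Characterises Bayesian In-Context Regression at All Context Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are often pretrained to imitate Bayesian prediction under a synthetic prior. They are then applied to longer contexts, and to data that the prior did not generate. We determine for which priors the imitation can remain accurate in this setting. For regression with a Gaussian likelihood and any compactly supported prior over functions, it can do so if and only if the support of the prior is convex. More precisely, the best achievable worst-case squared error equals a classical measure of the non-convexity of the support. One uniform-attention layer with fixed weights comes arbitrarily close to this value at all context lengths simultaneously. No constant-depth transformer with subpolynomial norms and Lipschitz constants does better on long contexts, whatever its width, masks or positional encodings. In particular, logarithmic scaling of attention scores does not help.

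## 1 Introduction

Prior-data fitted networks [20] are transformers trained on datasets sampled from a prior. They underlie current foundation models for tabular data [14] and are a standard model of in-context learning [1, 25]. Their training objective is minimised by the Bayesian predictor, so their outputs are usually read as approximate posterior predictions.

However, training only constrains a network on contexts of bounded length that come from the prior. In use, the context may be longer, and the prior is rarely correct. To justify the Bayesian reading there, it must at least be possible for a transformer to represent the Bayesian predictor at all lengths and on misspecified data.

Existing constructions treat particular priors, including linear models [1], Gaussian processes [15] and finite sets of tasks [28]. General approximation theorems assume that the target is continuous in the empirical distribution of the context [10], a property that Bayesian predictors need not have. On the negative side, Nagler [22] shows that the bias of a fixed one-layer network generally persists as the context grows. Softmax attention with bounded scores is also known to disperse on long inputs [27], and multiplying the scores by $\log n$ has been proposed as a remedy [8, 21]. These results leave two questions open. Which priors can be represented at all lengths? Does depth or such scaling enlarge that class?

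**Our Contribution** We answer both questions for regression with a Gaussian likelihood and a compactly supported prior, parametric or not. The answer depends on a single number $\rho^2$, which measures how far the support is from being convex.

First, we construct a fixed one-layer network whose squared distance from the posterior mean is at most $\rho^2+\varepsilon$. This holds at every context length and for every data distribution with a given second-moment bound. Second, we prove a matching lower bound for transformers of any constant depth, even if their weights change with the length and grow subpolynomially. The lower bound uses only independent examples with correctly specified noise. It follows that the representable priors are exactly those with convex support. Finally, we compute $\rho^2$ for sparse priors and for finite sets of unit-norm tasks, and show that the growth restriction cannot be removed.

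## 2 Background

**Priors and Posteriors** We fix a compact set $X\subset\mathbb R^d$, a noise level $\sigma>0$, and a prior $\pi$ on $C(X)$ whose support $\mathcal F$ is compact in the supremum norm. The closed convex hull $\mathcal C$ of $\mathcal F$ is then also compact, and each of its elements is the mean of a distribution on $\mathcal F$. We fix $B>0$ with $\|f\|_\infty\le B$ on $\mathcal C$.

A context is a sequence $D=((x_1,y_1),\dots,(x_n,y_n))$ in $X\times\mathbb R$. Let
$$\ell_f(x,y)=yf(x)-\tfrac12f(x)^2,\qquad \ell_D(f)=\frac1n\sum_{i=1}^n\ell_f(x_i,y_i).$$
Under the likelihood $y\sim N(f(x),\sigma^2)$, the posterior has density proportional to $\exp(n\ell_D(f)/\sigma^2)$ with respect to $\pi$. Its mean $b_D\in\mathcal C$ is the *Bayesian predictor*.

**Tasks and Error** A *task* is a distribution $P$ on $X\times\mathbb R$ with $\mathbb E y^2<\infty$. We write $\nu$ for its input marginal, $g(x)=\mathbb E[y\mid x]$ for its regression function, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. Euclidean norms are written $|\cdot|$. For $g\in C(X)$, the *Gaussian task* $P_{\nu,g}$ has $x\sim\nu$ and $y=g(x)+\sigma\xi$, with $\xi\sim N(0,1)$ independent of $x$.

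A predictor $T$ maps a context $D$ and a query $x$ to a number $T_D(x)$. Its error is
$$\operatorname{err}_n(T,P)=\mathbb E_{D\sim P^n}\|T_D-b_D\|^2 .$$

**Transformers** A transformer for length $n$ has $N$ positions, $L\ge1$ layers and $H$ heads. The initial state $h_i$ of position $i$ is a measurable function of the query and of at most one example, whose index depends only on $i$. Each layer computes
$$u_{i,a}=\sum_{j\in M_{i,a}}\operatorname{softmax}_j\big(s_{a,i,j}(h_i,h_j)\big)\,v_a(h_j),\qquad h_i\leftarrow\phi(h_i,u_{i,1},\dots,u_{i,H}),$$
where the masks $M_{i,a}$ are non-empty sets of positions. The masks and maps may differ between layers. An output map applied to the final state of one designated position gives $T_D(x)$. States and values lie in Euclidean spaces of any dimension.

**Definition 1.** A transformer has *scale at most $\Lambda$* if $H\le\Lambda$, $N\le\Lambda n$, every value has norm at most $\Lambda$, and the score, value, update and output maps are $\Lambda$-Lipschitz in each argument.

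A standard pre-normalisation transformer with fixed weights, and a positive stabilising constant in its normalisation layers, has scale $O(1)$. Causal masks, rotary encodings and additive position biases do not change this. Multiplying its scores by $\log n$ gives scale $O(\log n)$.

An *averaging network* is a transformer with one layer, one head and zero scores, in which the query attends to itself and to all examples. Its initial states are the raw tokens together with a query flag. Its value and update maps are ReLU networks, its output map is linear, and none of them depends on $n$.

**Non-Convexity** For a random function $f$, let $\operatorname{Var}(f)=\mathbb E\|f-\mathbb Ef\|^2$.

**Definition 2.** The *non-convexity* of $\mathcal F$ under $\nu$ is
$$\rho_\nu^2=\sup_{m\in\mathcal C}\ \inf\{\operatorname{Var}(f): f\text{ is a random element of }\mathcal F\text{ with }\|\mathbb Ef-m\|=0\}.$$

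In finite dimensions, $\rho_\nu$ is the effective standard deviation of Cassels [7]; see [9] for a survey. For example, if $\mathcal F=\{f_0,f_1\}$, then $\rho_\nu^2=\|f_0-f_1\|^2/4$.

## 3 Bayesian Prediction at All Lengths

We first show that error $\rho_\nu^2$ can be approached by the simplest attention architecture. We then show that far more general transformers cannot improve on it.

### 3.1 Which Error Can Be Attained

For a task $P$, let
$$\Delta(P)=\min_{f\in\mathcal F}\|f-g\|^2-\min_{f\in\mathcal C}\|f-g\|^2 .$$

**Theorem 3.** For all $R,\varepsilon>0$ there is an averaging network $T$ such that, for every $n\ge1$ and every task $P$ with $\mathbb Ey^2\le R^2$,
$$\operatorname{err}_n(T,P)\le\Delta(P)+\varepsilon\le\rho_\nu^2+\varepsilon .$$

The same network serves all input distributions. If $g\in\mathcal F$, then $\Delta(P)=0$. Thus every prior can be imitated on its own tasks, and the obstruction in Section 3.2 is invisible on those tasks.

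*Proof sketch.* On short contexts, the network evaluates a discretised posterior. On long contexts, it applies exponential weights at a fixed temperature to a finite net of $\mathcal C$, which approximates the projection of $g$ onto $\mathcal C$. The posterior concentrates on the points of $\mathcal F$ nearest to $g$, and these lie within squared distance $\Delta(P)$ of that projection. Appendix A.1 gives the details. ∎

### 3.2 Why No Transformer Does Better

**Theorem 4.** For every $\nu$ and $\varepsilon>0$ there is an $R$ with the following property. Fix $L$, and let $T_n$ be any $L$-layer transformers for length $n$ whose scale is at most $n^{1/(300L^3)}$ for all large $n$. Then
$$\liminf_{n\to\infty}\ \sup_{\|g\|_\infty\le R}\operatorname{err}_n(T_n,P_{\nu,g})\ \ge\ \rho_\nu^2-\varepsilon .$$

The proof compares tasks at distance $O(n^{-1/4})$. Contexts from two such tasks can be coupled to differ in a vanishing fraction of the examples. The posterior adds up this diluted evidence, whereas attention averages it away.

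Below, $\mathbb E_g$ denotes expectation over $D\sim P_{\nu,g}^n$. Clipping outputs to $[-B,B]$ cannot increase the error, so we assume that they lie in this interval.

**Proposition 5.** Let $T_n$ be as in Theorem 4. For all large $n$, uniformly over $x\in X$ and $g,g'\in C(X)$,
$$\big|\mathbb E_g[(T_n)_D(x)]-\mathbb E_{g'}[(T_n)_D(x)]\big|\le n^{0.22}\|g-g'\|_\infty+o(1).$$

*Proof sketch.* A single example may receive almost all of the attention, so we cannot bound the effect of each example separately. Instead, we replace each softmax average by an average over sampled positions. For fixed random seeds, the result is a hard-attention network. As a function of the noise signs it is computed by a constant-depth circuit, and such circuits have small total influence. See Appendix A.2. ∎

The Bayesian predictor behaves differently. Write $\bar b_g=\mathbb E_g[b_D]$.

**Proposition 6.** For every $\nu$ and $\varepsilon>0$ there is an $R$ such that the following holds for all large $n$. There exist $g_n\in C(X)$ and a random $g\in C(X)$ with
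$$\|g\|_\infty\le R,\qquad\|g-g_n\|_\infty\le Rn^{-1/4},\qquad\operatorname{Var}(\bar b_g)\ge\rho_\nu^2-\varepsilon .$$

*Proof sketch.* Take $m$ nearly attaining the supremum in Definition 2, and let $g$ be a small random perturbation of $g_n$. We choose $g_n$ by convex minimisation, so that a posterior draw has overall mean close to $m$. Its variance is then nearly $\rho_\nu^2$ or more. Convexity of the log-partition function shows that the draw is almost determined by $g$, so this variance is carried by $\bar b_g$. See Appendix A.3. ∎

Proposition 6 needs no rate assumption on the prior mass or on the metric entropy of $\mathcal F$. The tasks that it produces do not depend on the transformer. Appendix A.4 combines the two propositions to prove Theorem 4.

**Corollary 7.** Let $\nu$ have full support on $X$. The following are equivalent.

1. $\mathcal F$ is convex.
2. For all $R,\varepsilon>0$, some averaging network has error at most $\varepsilon$ at every length, on every task with $\mathbb Ey^2\le R^2$.
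3. For all $R,\varepsilon>0$, some sequence of transformers of constant depth and scale $n^{o(1)}$ has, at infinitely many lengths, error at most $\varepsilon$ on every $P_{\nu,g}$ with $\|g\|_\infty\le R$.

**Consequences for Common Priors** Consider linear functions $f_\theta(x)=\theta^\top x$ with $\mathbb E_\nu[xx^\top]=I$, and identify $f_\theta$ with $\theta$. Any prior whose support is a ball has $\rho_\nu^2=0$. Other standard priors are at the opposite extreme.

**Proposition 8.** In this setting:

1. If $\mathcal F$ lies in the unit sphere, then $\rho_\nu^2=1-\min_{m\in\mathcal C}|m|^2$.
2. If $\mathcal F$ consists of the vectors in the unit ball with at most $q$ non-zero entries, where $1\le q\le d$, then $\rho_\nu^2=1-q/d$.

For example, take finitely many unit-norm tasks whose convex hull contains the origin. Then $\rho_\nu^2=1$, so in the worst case the transformers of Theorem 4 imitate the Bayesian predictor no better than the constant zero does.

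**Polynomial Scale** Some restriction on the scale is necessary in Theorem 4.

**Proposition 9.** If $\mathcal F$ is finite, then for every $L$ there are $L$-layer transformers $T_n$ of scale $O(n^{1/L})$ such that $\sup_{\|g\|_\infty\le R}\operatorname{err}_n(T_n,P_{\nu,g})\to0$ for all $\nu$ and $R$.

## 4 Discussion

**Our Contribution** We found the exact worst-case error with which transformers can imitate Bayesian regression at all lengths. It depends on the prior only through its support. Convex supports need constant scale and one averaging layer. All other supports need polynomial scale at any constant depth.

**Bayesian In-Context Learning** Cannella et al. [6] model length generalisation by a tempered posterior. Our construction also freezes the temperature on long contexts, but replaces the support by its convex hull. Raventós et al. [25] observe that transformers pretrained on sufficiently many discrete tasks behave like ridge regression. This resembles our optimal predictor, although our results do not concern training.

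Berk [4] showed that a misspecified posterior can fail to converge when the best fit is not unique. Convexity is also known to matter for agnostic learning [16] and for misspecified Bayesian inference [11]. The geometric counterpart of Corollary 7 is the Bunt–Motzkin theorem: a closed set in Euclidean space has unique nearest points exactly when it is convex.

**Limits of Averaging and Attention** Diluting evidence until an average no longer registers it is a technique used by Morris and Horrocks [19] for mean-aggregation graph networks, and by Hahn [12] and Veličković et al. [27] for softmax attention. Those arguments require every individual weight to vanish, which fails under logarithmic scaling.

Proposition 5 removes this requirement by combining three known ideas. These are Maurey's sampling argument [24], the simulation of hard attention by circuits [13], and the inability of constant-depth circuits to detect a small bias [26]. The use of a small random perturbation to obtain concentration in Proposition 6 comes from spin-glass theory and Bayesian inference [3, 23].

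**Limitations** We treat the posterior mean, a Gaussian likelihood with known variance, and compact supports. Classification and untruncated Gaussian priors are not covered, and neither are chain-of-thought or growing depth. The lower bound is asymptotic, its hard tasks may vary with $n$, and we have not optimised its exponent. Finally, our error measures agreement with the Bayesian predictor. A network that disagrees with it on a misspecified task may well predict better.

## A Proofs

Balls and nets of functions refer to the supremum norm. For $\gamma>0$, let $p(\gamma)$ be the infimum of the $\pi$-masses of closed $\gamma$-balls centred in $\mathcal F$. Covering $\mathcal F$ by finitely many $\gamma/2$-balls centred in $\mathcal F$ shows that $p(\gamma)>0$.

For a distribution $\mu$ and a bounded function $\varphi$, let $\mu[\varphi]$ be the distribution with density proportional to $e^\varphi$ with respect to $\mu$. For $\lambda>0$,
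$$\int\varphi\,d\mu[\lambda\varphi]\ge\frac1\lambda\log\int e^{\lambda\varphi}d\mu,\tag{1}$$
because $\mathrm{KL}(\mu[\lambda\varphi]\,\|\,\mu)\ge0$. Differentiating the density along the segment from $\varphi$ to $\varphi'$ gives
$$\|\mu[\varphi]-\mu[\varphi']\|_1\le2\sup|\varphi-\varphi'|.\tag{2}$$

### A.1 Theorem 3

**Geometry**

Let $m$ minimise $\|f-g\|$ over $\mathcal C$, and write $\ell_P(f)=\mathbb E\ell_f(x,y)=(\|g\|^2-\|f-g\|^2)/2$. By convexity, $\langle f-m,g-m\rangle\le0$ for $f\in\mathcal C$. Hence
$$\|f-m\|^2\le\|f-g\|^2-\|m-g\|^2=2(\ell_P(m)-\ell_P(f)).\tag{3}$$
If $f$ is a random element of $\mathcal F$ with mean $m$, then
$$\min_{f'\in\mathcal F}\|f'-g\|^2\le\mathbb E\|f-g\|^2=\|m-g\|^2+\operatorname{Var}(f).$$
This proves $\Delta(P)\le\rho_\nu^2$.

**Long Contexts**

Let $Z=\sup_{f\in\mathcal C}|\ell_D(f)-\ell_P(f)|$. If $f,f'\in\mathcal C$ satisfy $\|f-f'\|_\infty\le\gamma$, then $|\ell_f-\ell_{f'}|\le\gamma(|y|+B)$. A $\gamma$-net of $\mathcal C$ of size $J$ therefore gives
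$$\mathbb EZ\le2\gamma(R+B)+J(BR+B^2)/\sqrt n .$$
As $\gamma$ is arbitrary, $\mathbb EZ\to0$ uniformly over the tasks in the theorem.

Suppose that a distribution $\mu$ on $\mathcal C$ gives mass at least $p$ to the $\gamma$-ball around $f_0\in\mathcal C$. By (1),
$$\int\ell_P\,d\mu[\lambda\ell_D]\ge\ell_P(f_0)-\gamma(R+B)-\frac{\log(1/p)}\lambda-2Z .$$
By (3) and Jensen's inequality, the mean $\hat f$ of $\mu[\lambda\ell_D]$ satisfies
$$\mathbb E\|\hat f-m\|^2\le2(\ell_P(m)-\ell_P(f_0))+2\gamma(R+B)+\frac{2\log(1/p)}\lambda+4\,\mathbb EZ.\tag{4}$$

We apply (4) twice.

- Take $\mu=\pi$, $\lambda=n/\sigma^2$, $p=p(\gamma)$, and $f_0$ nearest to $g$ in $\mathcal F$. Then $\hat f=b_D$, and the first term equals $\Delta(P)$.
- Take $\mu=\mu_0$ uniform on the $\gamma$-net, $\lambda=\lambda_0=(1+\log J)/\gamma$, $p=1/J$, and $f_0=m$. Call the resulting mean $\tilde b_D$. The first term vanishes.

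Given $\theta>0$, we can thus choose $\gamma$ and then $n_0$, independently of $P$, so that for $n>n_0$,
$$\mathbb E\|b_D-m\|^2\le\Delta(P)+\theta,\qquad\mathbb E\|\tilde b_D-m\|^2\le\theta .$$
Since $b_D$, $\tilde b_D$ and $m$ are bounded by $B$, we get $\mathbb E\|\tilde b_D-b_D\|^2\le\Delta(P)+\theta+4B\sqrt\theta$. We choose $\theta$ so that this is at most $\Delta(P)+\varepsilon/2$.

Let $(\mu_n,\lambda_n)$ be $(\pi,n/\sigma^2)$ for $1\le n\le n_0$, and $(\mu_0,\lambda_0)$ for $n>n_0$. The mean of $\mu_n[\lambda_n\ell_D]$ then has error at most $\Delta(P)+\varepsilon/2$ at every length. Moreover, $\bar\lambda=\sup_n\lambda_n$ is finite.

**Discretisation**

In this predictor, round each $f\in\mathcal C$ measurably to a $\gamma'$-net $f_1,\dots,f_{J'}$ of $\mathcal C$, and clip the labels to $[-Y,Y]$. Since $\mathbb E|y-\operatorname{clip}(y)|\le R^2/Y$, inequality (2) bounds the expected change of the predictor in supremum norm by
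$$\gamma'+2B\bar\lambda\big(\gamma'(R+B)+BR^2/Y\big).$$
The error changes by at most $4B$ times this amount. For suitable $\gamma'$ and $Y$, the change is at most $\varepsilon/4$. The new predictor depends only on $x$, on $\min(n,n_0+1)$, and on
$$w=\frac1n\sum_i\big(\ell_{f_j}(x_i,\operatorname{clip}(y_i))\big)_{j\le J'},$$
and it is continuous in $(x,w)$.

**The Network**

Give example $i$ the value $\big((\ell_{f_j}(x_i,\operatorname{clip}(y_i)))_j,0\big)$, and give the query the value $(0,1)$. Uniform attention returns $((1-r)w,r)$, where $r=1/(n+1)$.

On the compact set $\{0\}\cup\{1/(n+1):n\ge1\}$, the quantity $\min(n,n_0+1)$ is a locally constant function of $r$, taking the value $n_0+1$ at $0$. Also $r\le1/2$. Hence the predictor is a continuous function of the query and the attention output, on a compact set that does not depend on $n$.

Extend this function continuously to the whole space. ReLU networks approximate continuous functions uniformly on compact sets [17]. We first approximate this function by a ReLU network, which is Lipschitz, and then approximate the value map accurately enough. Clipping is itself a ReLU operation, so the values can be kept bounded and the output kept in $[-B,B]$. Sufficiently accurate approximations add at most $\varepsilon/4$ to the error. ∎

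### A.2 Proposition 5

Write $T=T_n$ and $\Lambda=n^{1/(300L^3)}$. We take $n$ large enough for $\Lambda$ to exceed the constants and logarithmic factors below.

The *total influence* of $\chi:\{\pm1\}^n\to\{0,1\}$ is the sum over $i$ of the probability that flipping bit $i$ of a uniform input changes $\chi$. It is at least $\sum_i|\mathbb E[\chi(\omega)\omega_i]|$. We use the following result.

**Theorem** ([18]; sharpened in [5])**.** For each $d'$ there is a constant $C_{d'}$ such that every function computed by an unbounded fan-in AND/OR/NOT circuit of depth $d'$ and size $S\ge2$ has total influence at most $C_{d'}(\log S)^{d'}$.

**Sampling the Attention**

Let $\eta=\Lambda^{-5L-2}$ and $K=\lceil4\Lambda^4/\eta^2\rceil$. We define a randomised network $\widetilde T$ with the same initial states and maps as $T$, and denote its states by $\tilde h_i$. For each layer, position $i$ and head $a$, it selects $K$ positions. Each selection has the form
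$$\arg\max_{j\in M_{i,a}}\big(s_{a,i,j}(\tilde h_i,\tilde h_j)+G_j\big),$$
with fresh independent standard Gumbel variables $G_j$ and ties broken by index. The head returns the average of the $K$ selected values.

Conditionally on earlier layers, the selections are independent draws from the softmax distribution of these scores. The expected distance of their average from its conditional mean is at most $\Lambda/\sqrt K\le\eta/2$. Changing one selection moves the average by at most $2\Lambda/K$. By the bounded differences inequality [2], the distance exceeds $\eta$ with probability at most
$$e^{-K\eta^2/(8\Lambda^2)}\le e^{-\Lambda^2/2}.$$
There are at most $L\Lambda^2n$ such averages. With probability $1-o(1)$, uniformly in the input, all of them are within $\eta$ of their conditional means.

On this event, let $e_l=\max_i|\tilde h_i-h_i|$ after layer $l$, so that $e_0=0$. The scores in layer $l$ differ by at most $2\Lambda e_{l-1}$. By (2), the conditional mean of a head differs from $u_{i,a}$ by at most $4\Lambda^2e_{l-1}+\Lambda e_{l-1}$. Hence
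$$e_l\le\Lambda\big(e_{l-1}+H(5\Lambda^2e_{l-1}+\eta)\big)\le6\Lambda^4e_{l-1}+\Lambda^2\eta .$$
Induction gives $e_l\le\Lambda^{5l}\eta$, so the outputs differ by at most $1/\Lambda$. Both outputs lie in $[-B,B]$. Therefore
$$\mathbb E_G|\widetilde T_D(x)-T_D(x)|=o(1)\quad\text{uniformly in }D\text{ and }x.\tag{5}$$

**Constructing the Circuit**

Fix the query, all Gumbel variables, and two possible values for each example. Let $\omega\in\{\pm1\}^n$ choose between these values.

We define the *trace* of a position inductively. At layer $0$, it is the bit of the example on which the position depends, if there is one. At layer $l$, it consists of the position's previous trace and, for each of its $HK$ selections, the selected position together with that position's previous trace. The trace of a position determines its state.

Let $Q_l$ be the largest number of formally possible traces of a position at layer $l$. Then $Q_0\le2$ and $NQ_l\le(NQ_{l-1})^{1+HK}$. Since $1+HK\le\Lambda^{20L}$, for all $l\le L$ we have
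$$\log(NQ_l)\le\Lambda^{20L^2}\log(2N).$$

We use one gate for each statement "position $i$ has trace $t$ at layer $l$". At layer $0$, these gates and their negations are literals or constants. For $l\ge1$ and $t=(t_0,(j_c,t_c)_{c\le HK})$, the statement is the conjunction of the following conditions on layer $l-1$:

- Position $i$ has trace $t_0$.
- Each position $j_c$ has trace $t_c$.
- Position $j$ does not have trace $t'$, for every $c$ and every pair $(j,t')$ that would beat $(j_c,t_c)$ in selection $c$ when position $i$ has trace $t_0$.

The list of such pairs does not depend on $\omega$, because traces determine scores and the Gumbel variables are fixed. Thus each gate is a single AND of gates from the previous layer and their negations.

For any threshold $z$, the indicator $\mathbf 1[\widetilde T>z]$ is an OR of gates from layer $L$. Its circuit has depth at most $2L+1\le3L$, and the logarithm of its size is at most $\Lambda^{21L^2}$. Its total influence is therefore at most $C\Lambda^{63L^3}$, where $C$ depends only on $L$. Since $\widetilde T=-B+\int_{-B}^B\mathbf 1[\widetilde T>z]\,dz$,
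$$\sum_{i=1}^n\big|\mathbb E_\omega[\widetilde T\,\omega_i]\big|\le2BC\Lambda^{63L^3}.\tag{6}$$

**Changing the Task**

Let $g_t=g+t(g'-g)$. Differentiating the Gaussian density of the labels gives
$$\frac d{dt}\mathbb E_{g_t}[\widetilde T]=\frac1\sigma\,\mathbb E_{g_t}\Big[\widetilde T\sum_i(g'-g)(x_i)\,\xi_i\Big],$$
where the expectations include the Gumbel variables. Condition on these variables, on the $x_i$, and on the $|\xi_i|$. The signs $\omega_i$ of the $\xi_i$ remain independent and uniform, and each sign chooses between two values of its example. By (6) and $\mathbb E\max_i|\xi_i|\le\sqrt{2\log(2n)}$, the derivative has absolute value at most
$$\frac{2BC}\sigma\sqrt{2\log(2n)}\,\Lambda^{63L^3}\|g-g'\|_\infty\le n^{0.22}\|g-g'\|_\infty,$$
since $\Lambda^{63L^3}=n^{0.21}$. Integrating over $t\in[0,1]$ and applying (5) at both ends proves the proposition. ∎

### A.3 Proposition 6

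**Reduction to Finite Dimension**

Choose $m\in\mathcal C$ for which the infimum in Definition 2 is at least $\rho_\nu^2-\varepsilon/4$. The distributions on $\mathcal F$ form a weakly compact set, on which mean and variance are continuous. Hence there is an $\eta>0$ with $4\eta^2\le\varepsilon/4$ such that every random element $f$ of $\mathcal F$ satisfies
$$\|\mathbb Ef-m\|\le5\eta\ \Longrightarrow\ \operatorname{Var}(f)\ge\rho_\nu^2-\varepsilon/2.\tag{7}$$

Apply Gram–Schmidt in $L^2(\nu)$ to the constant function $1$ and an $\eta$-net of $\mathcal C$. This gives orthonormal continuous functions $e_1,\dots,e_k$ whose span is within $L^2(\nu)$-distance $\eta$ of every element of $\mathcal C$. Define
$$c(f)=(\langle e_j,f\rangle)_{j\le k},\qquad\hat c(f)=\Big(\frac1n\sum_ie_j(x_i)f(x_i)\Big)_{j\le k},\qquad\kappa^2=\sum_j\|e_j\|_\infty^2 .$$
On $\mathcal C$, both vectors have norm at most $\kappa B$. The net argument of Appendix A.1 gives
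$$\mathbb E\sup_{f\in\mathcal F}|\hat c(f)-c(f)|\to0.\tag{8}$$

For $a\in\mathbb R^k$, let $g^a=\sum_ja_je_j$, and let $D(a)$ be the context with labels $g^a(x_i)+\sigma\xi_i$. Put
$$\psi(a)=\frac{\sigma^2}n\log\int e^{n\ell_{D(a)}(f)/\sigma^2}\,\pi(df),\qquad\Psi(a)=\mathbb E\psi(a).$$
With $f$ drawn from the posterior given $D(a)$, differentiation yields
$$\nabla\psi(a)=\mathbb E[\hat c(f)\mid D(a)],\qquad\partial_j^2\psi(a)=\frac n{\sigma^2}\operatorname{Var}(\hat c_j(f)\mid D(a)).\tag{9}$$
Both $\psi$ and $\Psi$ are convex, differentiable and $\kappa B$-Lipschitz.

**Choosing the Centre**

Given $a$, choose $f_0\in\mathcal F$ with $a\cdot c(f_0)\ge a\cdot c(m)$. Restrict the integral defining $\psi$ to the $\eta$-ball around $f_0$, apply Jensen's inequality, and take expectations. Since $\mathbb E\ell_{D(a)}(f)=a\cdot c(f)-\|f\|^2/2$, this gives
$$\Psi(a)\ge a\cdot c(m)-\eta|a|-\frac{B^2}2+\frac{\sigma^2}n\log p(\eta).$$
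We also have $\Psi(0)\le\sigma B$.

Let $\delta=n^{-1/4}$, let $U$ be uniform on $[-\delta,\delta]^k$, and define
$$\Gamma(a)=\mathbb E_U\Psi(a+U)-a\cdot c(m)+2\eta|a| .$$
By convexity, $\mathbb E_U\Psi(a+U)\ge\Psi(a)$. So for large $n$ we have $\Gamma(a)\ge\eta|a|-B^2/2-1$ for all $a$, while $\Gamma(0)\le\sigma B+1$. Thus $\Gamma$ has a minimiser $a_n$ with
$$|a_n|\le r:=(\sigma B+B^2/2+2)/\eta .$$
Its optimality condition gives
$$|\mathbb E_U\nabla\Psi(a_n+U)-c(m)|\le2\eta.\tag{10}$$

Set $A=a_n+U$, $g_n=g^{a_n}$, $g=g^A$ and $R=\kappa(r+\sqrt k)$. Then $\|g\|_\infty\le R$ and $\|g-g_n\|_\infty\le Rn^{-1/4}$, as required.

**The Task Determines the Posterior Draw**

Draw $A$ independently of the $x_i$ and $\xi_i$, and then draw $f$ from the posterior given $D(A)$. We show that
$$\mathbb E|c(f)-\nabla\Psi(A)|\to0.\tag{11}$$

First, the average of $\partial_j^2\psi$ over an interval of length $2\delta$ in coordinate $j$ is at most $\kappa B/\delta$. By (9),
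$$\mathbb E|\hat c(f)-\nabla\psi(A)|^2\le\frac{k\sigma^2\kappa B}{n\delta}\to0.\tag{12}$$

Second, let $\zeta=\psi-\Psi$. Replacing one example $(x_i,y_i)$ by $(x_i',y_i')$ changes $\psi(a)$ by at most $(B|y_i|+B|y_i'|+B^2)/n$. The Efron–Stein inequality [2] gives $\mathbb E|\zeta(a)|=O(n^{-1/2})$, uniformly on bounded sets of $a$.

Let $a^\pm$ be $a$ with coordinate $j$ shifted by $\pm\tau$. The derivative of a convex function lies between its left and right difference quotients. Applying this to both $\psi$ and $\Psi$ gives
$$|\partial_j\psi(a)-\partial_j\Psi(a)|\le\partial_j\Psi(a^+)-\partial_j\Psi(a^-)+\frac{|\zeta(a^+)|+|\zeta(a)|+|\zeta(a^-)|}\tau .$$
Since $\Psi$ is $\kappa B$-Lipschitz, the average of $\partial_j\Psi(a^+)-\partial_j\Psi(a^-)$ over an interval of length $2\delta$ in coordinate $j$ is at most $2\kappa B\tau/\delta$. Taking $\tau=n^{-3/8}$, we obtain
$$\mathbb E|\nabla\psi(A)-\nabla\Psi(A)|=O(n^{-1/8}).\tag{13}$$
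Together, (8), (12) and (13) prove (11). The variables in (11) are bounded, so the convergence also holds in mean square.

**Conclusion**

The difference of two elements of $\mathcal C$ has a component of norm at most $2\eta$ orthogonal to $e_1,\dots,e_k$. By (10) and (11), $\|\mathbb Ef-m\|\le4\eta+o(1)$. Hence (7) gives $\operatorname{Var}(f)\ge\rho_\nu^2-\varepsilon/2$ for large $n$.

Next, $\bar b_g=\mathbb E[f\mid A]$. So $c(\bar b_g)$ is the best mean-square approximation of $c(f)$ by a function of $A$, and (11) gives $\mathbb E\|f-\bar b_g\|^2\le4\eta^2+o(1)$. By the law of total variance,
$$\operatorname{Var}(\bar b_g)=\operatorname{Var}(f)-\mathbb E\|f-\bar b_g\|^2\ge\rho_\nu^2-\tfrac34\varepsilon-o(1).$$
This is at least $\rho_\nu^2-\varepsilon$ for large $n$. ∎

### A.4 Theorem 4

Take $R$, $g_n$ and the random $g$ from Proposition 6, and let $\bar T_g=\mathbb E_g[(T_n)_D]$. By Proposition 5, for every realisation of $g$,
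$$\|\bar T_g-\bar T_{g_n}\|_\infty\le Rn^{0.22-0.25}+o(1)=o(1).$$
Apply Jensen's inequality over $D$ and then average over $g$. Since all predictions are bounded by $B$,
$$\mathbb E\operatorname{err}_n(T_n,P_{\nu,g})\ge\mathbb E\|\bar T_g-\bar b_g\|^2\ge\mathbb E\|\bar T_{g_n}-\bar b_g\|^2-o(1)\ge\operatorname{Var}(\bar b_g)-o(1).$$
The last step holds because $\bar T_{g_n}$ is not random. The supremum over tasks is at least this average, and $\operatorname{Var}(\bar b_g)\ge\rho_\nu^2-\varepsilon$. ∎

### A.5 Corollary 7

If $\mathcal F$ is convex, then $\Delta(P)=0$ for every task, so Theorem 3 gives item 2. Item 2 implies item 3, because an averaging network has constant scale and $P_{\nu,g}$ has $\mathbb Ey^2\le\|g\|_\infty^2+\sigma^2$.

Finally, suppose that $\mathcal F$ is not convex, and take $m\in\mathcal C\setminus\mathcal F$. The functions are continuous, $\nu$ has full support, and $\mathcal F$ is compact. Hence $\rho_\nu^2\ge\min_{f\in\mathcal F}\|f-m\|^2>0$, and Theorem 4 shows that item 3 fails. ∎

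### A.6 Proposition 8

For item 1, every random unit vector with mean $m$ has variance $1-|m|^2$.

For item 2, the $q$ entries of largest magnitude of a unit vector have norm at least $\sqrt{q/d}$. So the support function of $\mathcal C$ is at least $\sqrt{q/d}$ on the unit sphere, and $\mathcal C$ contains the ball of that radius. Every $m\in\mathcal C$ can therefore be written as $tm'$, with $t\in[0,1]$, $m'\in\mathcal C$ and $|m'|^2\ge q/d$. A random element of $\mathcal F$ with mean $m'$ has variance at most $1-q/d$, and multiplying it by $t$ keeps it in $\mathcal F$. This proves $\rho_\nu^2\le1-q/d$.

Conversely, $m=(\sqrt q/d)(1,\dots,1)$ has norm $\sqrt{q/d}$ and so lies in $\mathcal C$. If a random $\theta\in\mathcal F$ has mean $m$, then $\sqrt q=\mathbb E\sum_j\theta_j\le\sqrt q\,\mathbb E|\theta|$. Thus $|\theta|=1$ almost surely, and the variance equals $1-q/d$. ∎

### A.7 Proposition 9

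Let $\mathcal F=\{f_1,\dots,f_J\}$. Embed example $i$ as $(\ell_{f_j}(x_i,y_i))_j$, and store $(f_j(x))_j$ at the query position. In the first layer, the query averages the example vectors, with each coordinate clipped to $[-\log n,\log n]$. Each of the $L$ update maps multiplies this average by $n^{1/L}$, and we call the result $w$. The output is
$$\sum_j\operatorname{softmax}_j\big(w_j/\sigma^2+\log\pi(\{f_j\})\big)\,f_j(x).$$
This map is $O(1)$-Lipschitz once the stored values are clipped to $[-B,B]$. The scale is therefore $O(n^{1/L})$.

The output equals $b_D(x)$ unless some example vector is clipped. By the Gaussian tail bound, this has probability $o(1)$, uniformly over $\|g\|_\infty\le R$. The squared error is always at most $4B^2$, so its expectation tends to zero. ∎
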